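# Listing Has the Optimal Exponent for Formal Concept Sampling and Counting under the Hyperclique Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

The $N$ formal concepts, i.e., closed itemsets, of a context with $m$ rows and columns can be listed in time $N\,\mathrm{poly}(m)$. Concept sampling was proposed as a way to avoid this cost. We show that, assuming the hyperclique hypothesis, it cannot save any power of $N$ in the worst case. For no $\epsilon>0$ does time $N^{1-\epsilon}\mathrm{poly}(m)$ suffice to (a) sample a concept approximately, either uniformly or according to weights of polynomially bounded ratio, or (b) estimate $\log N$ within a constant factor. Under the same assumption we determine the exact trade-off between the exponents of a sampler's expected time and its accuracy. It is attained by listing and aborting at a random time. The lower bounds extend to cliques, maximal cliques, independent sets, and minimal separators.

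## 1 Introduction

Boley, Gärtner, and Grosskreutz [4] proposed to sample the concepts of a context instead of listing them. They had two uses in mind: drawing representative patterns when there are too many to list, and estimating their number in order to decide whether listing is feasible. Their Markov chain can mix exponentially slowly, and they gave evidence that no polynomial time sampler exists. Goldberg, Gysel, and Lapinskas [11] confirmed this, assuming $\mathbf{NP}\ne\mathbf{RP}$.

Neither use requires polynomial time, however. Both only require an algorithm that is much faster than listing. A sampler with running time $\sqrt N\,\mathrm{poly}(m)$ would serve well, and NP-hardness does not exclude it. We show that such a sampler would give a polynomial speed-up over exhaustive search for every constraint satisfaction problem with bounded arity and sufficiently many variables. The same holds for every exponent below 1.

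### 1.1 Outline and Contributions

The rest of this section covers motivation and earlier work. Section 2 fixes notation and states the hyperclique hypothesis, of which we need only a weak form. Our results are as follows.

- We show that a large family of small contexts, each determined by a few linear measurements of a vector $x$, can be packed into one context that is far smaller than the family. Up to a controlled remainder, its concepts are the disjoint union of the concepts of all members (Section 3.2). This result is unconditional.
- Suppose a sampler only has to come within total variation distance $1-N^{-\theta}/\mathrm{poly}(m)$ of its target, where $0\le\theta\le1/2$ and the target probabilities have polynomially bounded ratio. Randomly aborted listing achieves this in expected time
$$N^{(1-2\theta)/(1-\theta)}\,\mathrm{poly}(m).$$
Under the hypothesis, no algorithm has a smaller exponent (Theorem 5). The case $\theta=0$ covers all approximate and exact samplers in the usual sense.
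- Under the hypothesis, for all constants $\epsilon>0$ and $r>1$, time $B^{1-\epsilon}\mathrm{poly}(m)$ does not suffice to distinguish $N\le B$ from $N\ge B^r$ (Theorem 6).
- The same conditional lower bounds hold for several pattern classes in graphs (Theorem 7).

### 1.2 Motivation

Suppose a user can afford to list $B$ concepts and wants to know whether this budget is enough. The obvious test is to start listing and stop after $B+1$ concepts. A feasibility check is useful only if it is much cheaper than that. Our bound says that, under the hypothesis, no check that works on all contexts saves a power of $B$. This remains true if the only alternative to $N\le B$ is $N\ge B^{100}$.

Similarly, aborted listing is set aside in [4] because its output reflects the search order of the algorithm. The objection is valid. Nevertheless, among methods with a worst-case guarantee, aborted listing turns out to have the best exponent at every level of accuracy.

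### 1.3 Related Work and Challenges

Counting concepts exactly is #P-complete [13]. Chen et al. [6] give a conditional lower bound for exact counting in terms of degeneracy.

For approximation, the evidence in [4] is hardness for the class of #BIS, the problem of counting independent sets in bipartite graphs. The analogue of our bound is false for #BIS itself. A bipartite graph on $n$ vertices has $N\ge2^{n/2}$ independent sets, and Liu and Yin [16] approximate $N$ in time $\exp(\tilde O(n^{1/3}))=N^{o(1)}$. The reduction of [11] turns a graph with $n$ vertices and $e$ edges into a context with at least $2^{(n+2)e}$ concepts, so it does not exclude time $N^{o(1)}$ either.

The parameterized inapproximability results of Chalermsook et al. [5] for cliques, bicliques, and induced matchings are closer in spirit. They leave the constant in the exponent unspecified. They also assume a strengthening of the Exponential Time Hypothesis, which has been reported to be false [17]. We use neither that hypothesis nor its strong form. On the algorithmic side, Clinch et al. [8] obtain speed-ups for approximate counting relative to an a priori upper bound on the count. We measure time against the actual count.

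The difficulty in obtaining exponent 1 is that the reduction must create essentially *one concept per candidate solution*. This budget includes the concepts formed by partial and inconsistent candidates. Meanwhile each true solution must create more concepts than all other candidates together, and the context must remain tiny compared to the search space.

We use three known ideas:

- the graph of consistent local views of Feige et al. [9];
- the row-versus-column check for bivariate polynomials from secret sharing and low-degree testing [2, 18];
- decoding from the difference of two linear combinations, as in the hardness proofs for approximating $k$-Clique by Lin [14], Karthik and Khot [12], and Chen et al. [7].

These ideas alone do not control the number of concepts, because an arbitrary condition on pairs of views can create exponentially many. Our additional step is to make the evaluation point of a view *encode the data that the condition reads*. Once the points are fixed, only equations remain, and concepts can be counted by dimension.

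## 2 Background

### 2.1 Formal Concept Analysis

A *context* is a triple $\mathbb C=(A,O,\mathcal D)$ with non-empty finite sets of *attributes* $A$ and *objects* $O$ and an incidence relation $\mathcal D\subseteq A\times O$. For $I\subseteq A$, let $O[I]$ be the set of objects incident with all of $I$. Define $A[E]$ for $E\subseteq O$ likewise. A *concept* is a pair $\langle I,E\rangle$ with $O[I]=E$ and $A[E]=I$. It is determined by its *intent* $I$, and also by its *extent* $E$.

We write $m=|A|+|O|$ for the size of the context and $N$ for its number of concepts. Ganter's algorithm lists the concepts with delay polynomial in $m$ [10]. The context $(S,S,\ne)$ has $2^{|S|}$ concepts, namely all pairs $\langle I,S\setminus I\rangle$. Logarithms are binary.

### 2.2 Samplers

A *sampler* is a randomized algorithm that returns a concept of its input context. The *overlap* of its output distribution $\mu$ with a target distribution $\pi$ is
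$$\sum_C\min\{\mu(C),\pi(C)\}=1-\|\mu,\pi\|_{\rm tv}.$$
We call $\pi$ *$d$-moderate* if $m^{-d}/N\le\pi(C)\le m^d/N$ for all concepts $C$. This holds if $\pi$ is proportional to weights whose ratios are at most $m^d$. The targets used in [4] are all $d$-moderate for a constant $d$. They are the uniform distribution and the strictly positive versions of support, area, and binomial quality.

### 2.3 Hypercliques

Fix $k>h\ge2$. An instance of *$(h,k)$-Hyperclique* consists of a set $\mathbb F$ of size $M$ and, for every $h$-element set $J\subseteq\{1,\dots,k\}$, a table $T_J\subseteq\mathbb F^h$. The question is whether some $x\in\mathbb F^k$ satisfies $x_J\in T_J$ for all $J$. Here $x_J$ is the tuple of coordinates indexed by $J$. Finding a $k$-clique in an $h$-uniform hypergraph on $M$ vertices is a special case.

Let $e(h,k)$ be the infimum of all $e$ such that a bounded-error randomized algorithm solves this problem in time $O(M^e)$. Put
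$$\rho=\sup_{h\ge2}\ \limsup_{k\to\infty}\ e(h,k)/k .$$
Exhaustive search gives $\rho\le1$. The *hyperclique hypothesis* [15], for randomized algorithms, states that $e(h,k)=k$ for all $k>h\ge3$. We need only its consequence $\rho=1$, a weak form that also appears in [1].

Our theorems are unconditional inequalities involving $\rho$, so other assumptions can be substituted. For example, if the matrix multiplication algorithm for ordinary $k$-Clique has the optimal exponent, then $\rho\ge2/3$.

The known reductions go from satisfiability problems to hypercliques. The announced subexponential satisfiability algorithms therefore remove one argument for the hypothesis, but do not by themselves refute it. We know of no algorithm showing $\rho<1$.

## 3 Sampling Concepts

We begin with the algorithm that will turn out to be optimal. We then construct the hard contexts in two steps and derive the matching lower bound.

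### 3.1 Aborted Listing

Fix a rational $\theta\in[0,1/2]$ and let $\eta=\theta/(1-\theta)\le1$.

**Algorithm 1** Randomly Aborted Listing

Input: context $(A,O,\mathcal D)$ of size $m$
Output: a concept

1. **draw** $i$ uniformly from $\{0,\dots,m\}$
2. with probability $1-2^{-\lceil i\eta\rceil}$ **return** $\langle A[O],O\rangle$
3. list concepts until $2^i$ have been found or none is left
4. **return** one of the listed concepts uniformly at random

**PROPOSITION 1.** *Algorithm 1 runs in expected time $N^{1-\eta}\mathrm{poly}(m)$. Its overlap with every $d$-moderate distribution is at least $N^{-\theta}/(4(m+1)m^d)$.*

*Proof.* Given $i$, the expected number of listed concepts is at most $2^{-i\eta}\min\{2^i,N\}\le N^{1-\eta}$.

For the overlap, consider $i=\lfloor(1-\theta)\log N\rfloor\le m$. Since $1+\eta=1/(1-\theta)$, each of the first $2^i$ concepts is returned with probability at least
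$$\frac{2^{-i(1+\eta)}}{2(m+1)}\ge\frac1{2(m+1)N}.$$
Each has target probability at least $m^{-d}/N$, and $2^i\ge N^{1-\theta}/2$. $\square$

### 3.2 Packing a Family of Contexts

Let $\mathbb K$ be a field with $Q$ elements. Let $\kappa\ge2$ and $w,t\ge1$ be integers, and put $n=\kappa^2w$.

**DEFINITION 1. (SKETCHED FAMILY)** *A sketched family consists of a relation $R\subseteq\mathbb K\times\mathbb K$ and a set of $L$ tests. Each test $a$ has a linear map $\lambda_a:\mathbb K^n\to\mathbb K^t$ and an arbitrary map $\gamma_a:\mathbb K^t\to\mathbb K$. The images of the maps $\gamma_a$ are pairwise disjoint. Write $p_a(x)=\gamma_a(\lambda_a(x))$.*

*For $x\in\mathbb K^n$, the member $\mathbb C_x$ is the context whose attributes and objects are the tests, with $a$ and $b$ incident if and only if $(p_a(x),p_b(x))\in R$. A concept of $\mathbb C_x$ is large if its intent and extent both have at least $\kappa$ elements.*

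Disjointness implies $L\le Q$. We now build one context $\mathbb C^*$ that contains all $Q^n$ members.

Regard $x$ as a $\kappa\times\kappa$ matrix with entries in $W=\mathbb K^w$. Then $\lambda_a(x)=\sum_{i,j}\lambda_{a,i,j}(x_{ij})$ for linear maps $\lambda_{a,i,j}:W\to\mathbb K^t$. Collect these into one linear map
$$\Lambda_a=(\lambda_{a,i,j})_{i,j}:\ W\to Y,\qquad Y=(\mathbb K^t)^{\kappa^2}.$$
We apply $\Lambda_a$ entrywise to vectors and matrices over $W$. For $U\in Y^{\kappa\times\kappa}$, let $\Delta(U)\in\mathbb K^t$ be the sum over all $i,j$ of the $(i,j)$-component of $U_{ij}$. Thus
$$\Delta(\Lambda_ax)=\lambda_a(x).$$
Finally, let $v(\alpha)=(1,\alpha,\dots,\alpha^{\kappa-1})^{\top}$ for $\alpha\in\mathbb K$. Any $\kappa$ distinct vectors of this form are a basis of $\mathbb K^\kappa$.

The attributes and objects of $\mathbb C^*$ are as follows.

- An attribute is a triple $(a,f,U)$ with a test $a$, a row $f\in W^{1\times\kappa}$, and $U\in Y^{\kappa\times\kappa}$. Its *point* is $\alpha=\gamma_a(\Delta(U))$.
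- An object is a triple $(b,g,V)$ with a test $b$, a column $g\in W^{\kappa\times1}$, and $V\in Y^{\kappa\times\kappa}$. Its *point* is $\beta=\gamma_b(\Delta(V))$.

A point determines its test. The attribute and the object above are incident if and only if $(\alpha,\beta)\in R$ and
$$f\,v(\beta)=v(\alpha)^\top g,\qquad U\,v(\beta)=\Lambda_ag,\qquad \Lambda_bf=v(\alpha)^\top V.\tag{3.1}$$

For $x\in\mathbb K^n$ and a test $a$, call the attribute and the object
$$\big(a,\ v(p_a(x))^\top x,\ \Lambda_ax\big)\qquad\text{and}\qquad\big(a,\ x\,v(p_a(x)),\ \Lambda_ax\big)$$
*honest for $x$*. Both have point $p_a(x)$. By linearity, (3.1) holds between all attributes and objects that are honest for the same $x$. They therefore induce a copy of $\mathbb C_x$.

**LEMMA 2.** *Let $(b_i,g_i,V_i)$, $1\le i\le\kappa$, be objects with distinct points $\beta_i$. There is a unique $x$ with $x\,v(\beta_i)=g_i$ for all $i$, and every attribute incident with these objects is honest for $x$.*

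*Likewise, $\kappa$ attributes $(a_i,f_i,U_i)$ with distinct points $\alpha_i$ determine a unique $x$ with $v(\alpha_i)^\top x=f_i$, and every object incident with them is honest for $x$.*

*Proof.* The $v(\beta_i)$ form a basis, so $x$ exists and is unique. For an incident attribute $(a,f,U)$ with point $\alpha$, the first two equations of (3.1) give
$$f\,v(\beta_i)=v(\alpha)^\top x\,v(\beta_i),\qquad U\,v(\beta_i)=(\Lambda_ax)\,v(\beta_i)$$
for all $i$. Hence $f=v(\alpha)^\top x$ and $U=\Lambda_ax$. The latter implies $\alpha=p_a(x)$. The second statement follows in the same way from the first and third equations. $\square$

Call a concept of $\mathbb C^*$ *wide* if its intent and its extent each have at least $\kappa$ distinct points, and *narrow* otherwise.

**THEOREM 3.** *The context $\mathbb C^*$ has size at most $Q^{n/\kappa+3t\kappa^5}$, and the following hold.*

*(i) Its wide concepts are in bijection with the pairs $(x,C)$, where $x\in\mathbb K^n$ and $C$ is a large concept of $\mathbb C_x$. The vector $x$ can be recovered from the concept by solving a linear system.*

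*(ii) It has at most $Q^{n+3t\kappa^5}$ narrow concepts.*

*Proof.* The size is $2LQ^{\kappa w+t\kappa^4}$, and $2L\le Q^2$. This gives the stated bound.

(i) Let $\langle I,E\rangle$ be wide. By Lemma 2, all of $I$ is honest for some $x$. Any $\kappa$ attributes of $I$ with distinct points determine this $x$, so it is unique. By the second part of the lemma, all of $E$ is honest for the same $x$. Thus $\langle I,E\rangle$ lies in the copy of $\mathbb C_x$. It is a large concept there, because it cannot be extended even in $\mathbb C^*$.

Conversely, let $\langle I,E\rangle$ be a large concept of the copy of $\mathbb C_x$. Distinct tests have distinct points, so Lemma 2 applies to both sides. Every attribute incident with all of $E$ is honest for $x$ and hence belongs to $I$. The same holds for objects. So $\langle I,E\rangle$ is a wide concept of $\mathbb C^*$.

(ii) Let $\langle I,E\rangle$ be narrow, and let $S$ and $T$ be the sets of points of $I$ and $E$. Note that a set with at most $Q$ elements has at most $Q^\kappa$ subsets of size less than $\kappa$.

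If $|T|\ge\kappa$, then $I$ consists of fewer than $\kappa$ attributes that are honest for one $x$. This leaves at most $Q^{n+\kappa}$ concepts. The case $|S|\ge\kappa$ is symmetric.

Now let $|S|,|T|<\kappa$. In (3.1), the left-hand sides depend only on the attribute and on $\beta$. The right-hand sides depend only on the object and on $\alpha$. For $(\alpha,\beta)\in S\times T$, every attribute of $I$ with point $\alpha$ is incident with every object of $E$ with point $\beta$. So all these pairs give (3.1) one common value
$$y_{\alpha\beta}\in W\times Y^\kappa\times Y^\kappa .$$

We claim that $I$ is exactly the set of attributes that have a point $\alpha\in S$ and left-hand sides $y_{\alpha\beta}$ for all $\beta\in T$. Members of $I$ have this property. Conversely, since $S\times T\subseteq R$, an attribute with this property is incident with all of $E$, so it lies in $A[E]=I$.

The concept is therefore determined by $S$, $T$, and the values $y_{\alpha\beta}$. There are at most $Q^{2\kappa}\cdot Q^{\kappa^2(w+2t\kappa^3)}$ choices. In total, the number of narrow concepts is at most
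$$2Q^{n+\kappa}+Q^{n+2\kappa+2t\kappa^5}\le Q^{n+3t\kappa^5}.\qquad\square$$

### 3.3 Encoding Hypercliques

We now choose a family in which $\mathbb C_x$ has many concepts if $x$ is a hyperclique and few otherwise. The parameters $h,k,\delta$ are constants, and asymptotic notation refers to $M\to\infty$. Put
$$c=\binom kh,\qquad q^*=\big\lceil(\log M)^{2/(2c-1)}\big\rceil,\qquad B=\big\lceil M^{(1+\delta)k}\big\rceil .$$
The value $q^*$ is chosen so that
$$(q^*)^{c-1}\log q^*=o(\log M)\qquad\text{and}\qquad (q^*)^c/\log M\to\infty.\tag{3.2}$$

**PROPOSITION 4.** *Fix $h\ge2$, $\delta\in(0,1)$, and a sufficiently large $k$. For every instance of $(h,k)$-Hyperclique with $M$ a sufficiently large power of two, there is an integer $0\le\sigma\le B/M$ that is positive exactly for yes-instances and has the following property. For each $q\in\{2,\dots,q^*\}$ one can construct a context of size at most $M^{\delta k}$, some of whose concepts are called revealing, such that:*

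*(a) at most $B$ concepts are not revealing;*

*(b) at most $\sigma2^{q^c}$ concepts are revealing, and at least $\sigma2^{q^c-1}$ are revealing if $q^c\ge\log M$;*

*(c) constructing the context and recognizing a revealing concept take time $M^{O(\delta k)}$, with an absolute constant in the exponent.*

*Proof.* **Parameters.** Let $\kappa=\lceil4/\delta\rceil$ and $u=3h(h+1)\kappa^5$. Let $k'$ be the least multiple of $(h+1)\kappa^2$ with $k'\ge k$. For large $k$,
$$k'/\kappa+u\le\delta k/2\qquad\text{and}\qquad k'+u+1\le(1+\delta)k.\tag{3.3}$$
Identify $\mathbb F$ with the field of order $M$. Let $J_1,\dots,J_c$ be the $h$-element subsets of $\{1,\dots,k\}$. A vector $x\in\mathbb F^{k'}$ *violates* $j$ if $x_{J_j}\notin T_{J_j}$, and it is a *solution* if it violates no $j$. Let $\sigma$ be the number of solutions. Then $\sigma\le M^{k'}\le B/M$.

**The family.** Choose $H\subseteq\mathbb F$ with $|H|=q$. The tests are the elements of the grid $H^c$, so $L=q^c\le M$. For a test $a$, put
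$$s_a(x)=\sum_{j=1}^c a_j\,x_{J_j}\in\mathbb F^h.$$
If $a$ and $b$ differ exactly in coordinate $j$, then
$$x_{J_j}=\frac{s_a(x)-s_b(x)}{a_j-b_j}.\tag{3.4}$$

Let $\mathbb K$ be the extension of $\mathbb F$ of degree $h+1$, so that $Q=M^{h+1}$. Identify $\mathbb F^{k'}$ with $\mathbb K^n$ by an $\mathbb F$-linear isomorphism, where $n=k'/(h+1)$ is a multiple of $\kappa^2$. The trace form of $\mathbb K/\mathbb F$ is non-degenerate, so every $\mathbb F$-linear form on $\mathbb K^n$ is the trace of a $\mathbb K$-linear form. Hence $s_a=\mathrm{Tr}\circ\lambda_a$ for a $\mathbb K$-linear map $\lambda_a:\mathbb K^n\to\mathbb K^h$, with the trace taken coordinatewise.

Fix an injection $\iota:H^c\times\mathbb F^h\to\mathbb K$ and put $\gamma_a(y)=\iota(a,\mathrm{Tr}\,y)$. These maps have disjoint images, and $p_a(x)=\iota(a,s_a(x))$. Let $R$ contain all pairs in $\mathbb K\times\mathbb K$ except the pairs $(\iota(a,s),\iota(b,s'))$ for which

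- $a=b$, or
- $a$ and $b$ differ in exactly one coordinate $j$, and $(s-s')/(a_j-b_j)\notin T_{J_j}$.

This is a sketched family with $t=h$. By (3.4), two tests are non-incident in $\mathbb C_x$ exactly if they are equal or differ only in one coordinate that $x$ violates.

**The members.** If $x$ is a solution, then $\mathbb C_x=(H^c,H^c,\ne)$. It has $2^L$ concepts, and all but at most $2L^\kappa$ of them are large. For $L\ge\log M$, at least $2^{L-1}$ are large.

Suppose $x$ is not a solution. A *line in direction $j$* is a set of $q$ tests that agree outside coordinate $j$. The objects not incident with an attribute $a$ form the union of the lines through $a$ in the violated directions. This union includes $a$ itself, because some direction is violated. So the complement of every extent is a union of lines. The grid has $cq^{c-1}$ lines, and by (3.2) the member $\mathbb C_x$ has at most $2^{cq^{c-1}}=M^{o(1)}$ concepts.

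**The packed context.** Take $\mathbb C^*$ from Theorem 3. By (3.3), its size is at most $M^{k'/\kappa+u}\le M^{\delta k/2}$. Call a concept *revealing* if it is wide and its vector $x$ is a solution. Claim (b) follows from Theorem 3(i). The number of other concepts is at most
$$M^{k'+u}+M^{k'+o(1)}\le M^{k'+u+1}\le B,$$
which is (a). Each incidence is decided by field arithmetic and at most one table look-up. A concept is recognized as revealing by recovering $x$ and checking the $c$ tables. This gives (c). $\square$

Requiring $M$ to be a power of two loses no generality, since we can add values that occur in no table.

### 3.4 The Optimal Exponent

It remains to choose $q$ so that revealing concepts are just numerous enough that a sampler cannot avoid them.

**THEOREM 5.** *Let $\tau\ge0$, $0\le\theta\le1/2$, and $d\ge1$. Suppose a sampler, on every context, runs in expected time at most $N^\tau m^d$ and has overlap at least $N^{-\theta}m^{-d}$ with some $d$-moderate distribution. Then*
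$$\tau\ \ge\ \rho-\frac{\theta}{1-\theta}.$$
*In particular, if $\rho=1$, then the exponent $(1-2\theta)/(1-\theta)$ of Algorithm 1 is optimal.*

*Proof.* Fix $h$, $\delta$, and a large $k$. We use the sampler to decide $(h,k)$-Hyperclique. Put
$$G=M^{\delta kd},\qquad N_0=(2BG^2)^{1/(1-\theta)},\qquad s=\lceil4G(N_0M)^\theta\rceil .$$
For each $q\in\{2,\dots,q^*\}$, construct the context of Proposition 4 and run the sampler $s$ times on it. All these contexts satisfy $m^d\le G$. Answer *yes* as soon as a revealing concept appears or the runs have used more than $4q^*sB^\tau G$ steps in total. Otherwise answer *no*.

On a no-instance, every context has $N\le B$ and no revealing concept. By Markov's inequality, the step limit is exceeded with probability at most $1/4$.

On a yes-instance, let $q$ be the least positive integer with $\sigma2^{q^c}\ge2N_0$. Since $\sigma\le B/M\le N_0/M$, we have $q^c\ge\log M$, and in particular $q\ge2$. By minimality, $\sigma2^{(q-1)^c}<2N_0$. Hence $q=O((\log M)^{1/c})$, so $q\le q^*$ for large $M$. Moreover, $q^c-(q-1)^c\le cq^{c-1}=o(\log M)$. By (a) and (b), the context for this $q$ satisfies
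$$N_0\le N\le B+2N_0M^{o(1)}\le N_0M .$$

The target distribution is $d$-moderate and $N^{1-\theta}\ge2BG^2$. So the concepts that are not revealing have total target probability at most
$$BG/N\le N^{-\theta}/(2G).$$
They contribute at most this amount to the overlap, which is at least $N^{-\theta}/G$. Each run therefore returns a revealing concept with probability at least $(N_0M)^{-\theta}/(2G)$. Without the step limit, one of the $s$ runs would do so with probability at least $1-e^{-2}$. The step limit can only turn the answer into *yes*.

The total time is
$$q^*s\,\big(B^\tau G+1\big)\,M^{O(\delta k)}=M^{\left(\tau+\frac\theta{1-\theta}+O(\delta)\right)k}$$
for large $k$, where the hidden constant depends only on $\tau$ and $d$. Thus $\limsup_k e(h,k)/k\le\tau+\theta/(1-\theta)+O(\delta)$. As $h$ and $\delta$ were arbitrary, the claim follows. $\square$

For $\theta=0$ and $\rho=1$, the theorem excludes expected time $N^{1-\epsilon}\mathrm{poly}(m)$ even for samplers that are only required to be within total variation distance $1-1/\mathrm{poly}(m)$ of a moderate target.

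## 4 Concept Counting

We return to the feasibility check of Section 1.2. Here we take $q$ as large as possible, so that a single solution raises the number of concepts above every fixed power of the budget.

**THEOREM 6.** *Let $\tau\ge0$, $r>1$, and $d\ge1$. If a randomized algorithm of either of the following kinds exists, then $\tau\ge\rho$.*

*(i) Given a context and an integer $B\ge2$, it runs in time $O(B^\tau m^d)$ and distinguishes $N\le B$ from $N\ge B^r$ with probability at least $2/3$.*

*(ii) Given a context, it runs in expected time at most $N^\tau m^d$ and returns a number $\tilde N$ that satisfies $N^{1/r}\le\tilde N\le N^r$ with probability at least $3/4$.*

*Listing solves both problems with $\tau=1$.*

*Proof.* (i) Apply Proposition 4 with $q=q^*$. A no-instance gives $N\le B$. A yes-instance gives $N\ge2^{(q^*)^c-1}$, which exceeds $B^r$ for large $M$ by (3.2). One call therefore decides the instance in time $M^{(\tau+O(\delta))k}$. As before, this implies $\rho\le\tau$.

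(ii) Run the estimator for $12B^\tau m^d$ steps. Report $N\le B$ exactly if it stops with $\tilde N\le B^r$. If $N\le B$, this happens with probability at least $3/4-1/12=2/3$. If $N\ge B^{r^2+1}$, it happens with probability at most $1/4$. This is an algorithm of kind (i) with $r^2+1$ in place of $r$. $\square$

A minimum frequency threshold does not help. Adding $99|O|$ objects that have every attribute leaves the intents unchanged and gives each of them frequency at least $0.99$.

## 5 Application to Patterns in Graphs

The proofs of Theorems 5 and 6 use nothing about concepts beyond Proposition 4. They therefore apply to every pattern class for which that proposition holds.

**THEOREM 7.** *The lower bounds of Theorems 5 and 6 hold for the cliques, the maximal cliques, the independent sets, the maximal independent sets, and the minimal separators of a graph. Here $m$ is the number of vertices and $N$ is the number of patterns of the respective kind.*

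*Proof.* We establish Proposition 4 for each class, keeping the notation of its proof. The context $\mathbb C^*$ has size at most $M^{\delta k/2}$, so each graph below has at most $M^{\delta k}$ vertices. Claim (c) holds as before.

**Cliques.** Define a graph $\Gamma$ as follows. Its vertices are the tuples $(a,f,g,U)$ such that the attribute $(a,f,U)$ and the object $(a,g,U)$, which have the same point $\alpha$, satisfy $f\,v(\alpha)=v(\alpha)^\top g$. Two vertices are adjacent if the attribute of each is incident with the object of the other.

By the definition of $R$, the vertices of a clique have distinct tests and hence distinct points. For a clique with vertices $(a_i,f_i,g_i,U_i)$ and points $\alpha_i$, we have
$$f_i\,v(\alpha_l)=v(\alpha_i)^\top g_l\qquad\text{for all }i,l,\text{ including }i=l.\tag{5.5}$$

Consider cliques with $j\le\kappa$ vertices. There are at most $(LQ^{t\kappa^4})^j$ choices for the pairs $(a_i,U_i)$, and these fix the points. There are $Q^{j\kappa w}$ choices for the rows $f_i$. By (5.5), each column then has $Q^{(\kappa-j)w}$ choices. Since $j\kappa+j(\kappa-j)\le\kappa^2$, the number of cliques with at most $\kappa$ vertices is at most
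$$(\kappa+1)\,Q^{n+\kappa+t\kappa^5}\le M^{k'+u}.$$

Now consider a clique with more than $\kappa$ vertices. Define $x$ by $x\,v(\alpha_l)=g_l$ for $l\le\kappa$. Then (5.5) gives $f_i=v(\alpha_i)^\top x$ for all $i$, and in turn $g_l=x\,v(\alpha_l)$ for all $l$. Every vertex has at least $\kappa$ neighbors in the clique, so the second equation of (3.1) gives $U_i=\Lambda_{a_i}x$. Thus the clique consists of vertices that are honest for a unique $x$. Call it *revealing* if $x$ is a solution.

The $L$ honest vertices of a solution form a clique. Its subsets with more than $\kappa$ vertices are revealing, which gives (b). If $x$ violates $j$, a clique of vertices honest for $x$ contains at most one test from each line in direction $j$. There are at most $(q+1)^{q^{c-1}}=M^{o(1)}$ such cliques. This gives (a).

**Maximal cliques.** Replace every vertex of $\Gamma$ by two non-adjacent copies. A maximal clique of $\Gamma$ with $j$ vertices yields $2^j$ maximal cliques of the new graph, and all maximal cliques arise in this way. No clique has more than $L$ vertices. So for $L>\kappa$ each solution yields exactly $2^L$ revealing maximal cliques, and for $L\le\kappa$ there are none. The number of other maximal cliques is at most
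$$2^\kappa M^{k'+u}+M^{k'}(2q+1)^{q^{c-1}}\le B$$
for large $M$.

**Independent sets.** Complement the two graphs above.

**Minimal separators.** We use the correspondence of Berry and Sigayret [3]. Make the attributes of $\mathbb C^*$ a clique, make its objects a clique, and join an attribute to an object if they are not incident. A vertex set is a minimal separator exactly if its removal leaves two components such that every removed vertex has a neighbor in both. In this graph, the two components are non-empty sets $I\subseteq A$ and $E\subseteq O$, and the condition says that $I=A[E]$ and $E=O[I]$. So the minimal separators correspond to the concepts with non-empty intent and extent. These include all revealing concepts, and (a) and (b) follow. $\square$

## 6 Discussion

Assuming $\rho=1$, listing has the optimal exponent in $N$ for sampling concepts from moderate distributions and for estimating their number. This bears on the closing question of [4], which asks for a monotone chain on the concept lattice in order to apply coupling from the past. Whatever chain is chosen, the resulting sampler cannot run in expected time $N^{1-\epsilon}\mathrm{poly}(m)$ on all contexts. Likewise, no chain with polynomial time initialization and steps and a moderate stationary distribution can always mix in that many steps.

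Some restriction on the target distribution is necessary. The closure of a uniformly random attribute set can be computed in polynomial time, and its distribution is strictly positive.

The bounds concern the worst case and do not contradict the good behavior observed on benchmark data in [4]. They do suggest that any explanation of that behavior must use properties of the data.

Three questions remain open.

- Our no-instances have polynomially many concepts, with arbitrarily large degree. The proofs therefore do not exclude time $N^{1-\epsilon}$ multiplied by a quasi-polynomial in $m$.
- For $\theta>0$, Algorithm 1 meets the lower bound only in expectation. We have not determined the trade-off for samplers that must obey their time bound on every run.
- The construction does not control the number of frequent itemsets that are not closed. We do not know whether their number can be estimated polynomially faster than they can be listed.
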